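\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lin}{\operatorname{span}}

\title{A dimension condition for the $k$-NN rule whose reflection to small subspaces requires large cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Below the first real-valued measurable cardinal, the universal consistency of the $k$-nearest neighbour rule in a metric space is decided by the separable subspaces. Pestov asked whether the same is true of the geometric condition behind consistency, sigma-finite dimensionality in the sense of Nagata and Preiss. We prove that it is true for complete spaces, and construct in ZFC an inner product space for which it is false. Next, we show that the subspaces of density less than a regular uncountable cardinal $\kappa$ decide the condition in every metric space if and only if the second player wins a certain voting game on every $\kappa$-complete filter. The existence of such a $\kappa$ implies the Axiom of Determinacy in $L(\R)$. Relative to a supercompact cardinal, the least possible value $\kappa=\aleph_2$ is consistent. For normed spaces whose separable subspaces have countable linear dimension, the case $\kappa=\aleph_2$ is equivalent to the Fodor-type Reflection Principle.
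\end{abstract}

\section{Introduction}

The $k$-nearest neighbour rule is universally consistent in Euclidean spaces \cite{cjstone}, but not in all metric spaces. The dividing line is drawn by a notion of dimension due to Nagata \cite{nagata} and Preiss \cite{preiss}. The rule is universally consistent in every separable metric space that is \emph{sigma-finite dimensional} in their sense \cite{CG,CKP}. For complete separable spaces the converse has recently been proved by Pestov \cite{pestovIII}.

Non-separable domains were studied by Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW} and by Pestov \cite{pestov}. The main theorem of \cite{pestov} is a reduction principle: as long as the density of a metric space is below every real-valued measurable cardinal, the universal consistency of the $k$-NN rule can be tested on the separable subspaces. For this reason, the geometric corollary in \cite{pestov} is stated for spaces \emph{all of whose separable subspaces} are sigma-finite dimensional. In the examples given there, the hedgehogs and the normed spaces $c_{00}(\Gamma)$, the whole space is sigma-finite dimensional too. Question~5 of \cite{pestov} asks whether this always happens, either in general or for complete spaces. In other words, does the reduction principle extend from the learning rule to the geometry? A negative answer to the general question was expected there, but no example was available.

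We answer both parts of the question, and then find out how far the principle can be repaired by admitting larger test subspaces. Complete spaces need no repair.

\medskip\noindent
\textbf{Theorem \ref{th:complete}.} \emph{Let $\Omega$ be a complete metric space or, more generally, a Suslin subset of one. If every separable subspace of $\Omega$ is sigma-finite dimensional, then so is $\Omega$.}
\medskip

This removes separability from the criterion of \cite{pestovIII}; see Corollary \ref{c:criterion}. Without completeness, the principle fails even for linear subspaces of a Hilbert space.

\medskip\noindent
\textbf{Corollary \ref{c:zfc}.} \emph{There is an inner product space $E$ of linear dimension $\aleph_1$ which is not sigma-finite dimensional, although all its separable subspaces are. The $k$-NN rule is universally consistent in $E$.}
\medskip

No axioms beyond ZFC are used here. The next thing to try is to test all subspaces of density at most $\aleph_1$, and at this point the answer starts to depend on set theory. Consider first the normed spaces which, like $c_{00}(\Gamma)$ and our example, have only countable-dimensional separable subspaces. For them we obtain exactly the Fodor-type Reflection Principle (FRP) of Fuchino, Juh\'asz, Soukup, Szentmikl\'ossy and Usuba \cite{FJSSU}, a statement about stationary sets which follows from Martin's Maximum and fails in the constructible universe.

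\medskip\noindent
\textbf{Theorem \ref{th:frp}.} \emph{FRP is equivalent to the following statement. If the separable linear subspaces of a normed space $E$ have countable linear dimension, and the subspaces of $E$ of density at most $\aleph_1$ are sigma-finite dimensional, then $E$ is sigma-finite dimensional.}
\medskip

Arbitrary metric spaces demand more, and the exact requirement is expressed by a game. Let $\F$ be a filter on a set of voters. In round $n$, player I announces how every voter ranks $n$ candidates, and player II picks one of the candidates. A voter is \emph{content} if the places he has given to the picked candidates form a bounded sequence. Player II wins if the set of content voters does not belong to $\F$. Our central result is the following.

\medskip\noindent
\textbf{Theorem \ref{th:central}.} \emph{For a regular uncountable cardinal $\kappa$, the following are equivalent.
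\begin{enumerate}
\item A metric space is sigma-finite dimensional whenever all its subspaces of density $<\kappa$ are.
\item A metric space is sigma-finite dimensional whenever all its subspaces of cardinality $<\kappa$ are.
\item Player II has a winning strategy in the voting game on every $\kappa$-complete filter.
\end{enumerate}}

These conditions fail for $\kappa=\aleph_1$. They hold for strongly compact $\kappa$, and they hold for $\kappa=\aleph_2$ after a supercompact cardinal is collapsed. So, granted the consistency of a supercompact cardinal, the word ``separable'' in Corollary \ref{c:zfc} cannot be improved in ZFC, whatever the size of the space. On the other hand, if the conditions hold for any $\kappa$ at all, then the Axiom of Determinacy holds in $L(\R)$ (Corollary \ref{c:strength}). This is far beyond a real-valued measurable cardinal in consistency strength. In the Addendum we show that Martin's Axiom for $\aleph_1$ refutes the case $\kappa=\aleph_2$, which separates that case from FRP.

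Real-valued measurable cardinals also appear, with their role reversed. The first of them is the density at which consistency stops passing from smaller subspaces to the whole space \cite{pestov}. Sigma-finite dimensionality, which already fails to pass at $\aleph_1$, does pass at every real-valued measurable density (Corollary \ref{c:rvm}).

The closest earlier results known to us concern a topological property, $\sigma$-discreteness. A.~H.~Stone \cite{ahstone63} used sequences converging to countable ordinals to build a metric space that is not $\sigma$-discrete although its separable subspaces are countable. Our inner product space is the linear span of a copy of his space. Fleissner \cite{fleissner} proved a reflection theorem at $\aleph_1$ for left-separated spaces with point-countable bases under Axiom R, and Fuchino \cite{fuchino} obtained it from FRP. Converses to theorems of this kind are given in \cite{FSSU}. Theorem \ref{th:frp} follows their pattern, once convexity has been used to turn the dimension condition into a topological one. For general metric spaces no such translation exists, since sigma-finite dimensionality is not a topological invariant \cite{pestovIII}. The voting game, a relative of the ideal games of \cite{GJM}, takes its place. Other borrowed ideas are credited where they are used.

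\section{Learning and metric dimension}

We write $\N=\{1,2,\ldots\}$, and $B(x,r)$ for an open ball. The first $n$ terms of a sequence $x$ form the sequence $x|n$. ``Countable'' includes finite. A well-ordered increasing chain of sets is \emph{continuous} if each of its terms with a limit index is the union of the earlier terms. Set-theoretic terminology follows \cite{jech}.

\subsection{The $k$ nearest neighbour rule}

The $k$-NN rule labels a point of a metric space $\Omega$ by a majority vote of the $k$ nearest points in an i.i.d.\ labelled sample of size $n$. We assume that $k\to\infty$, that $k/n\to 0$, and that distance ties are broken uniformly at random. The rule is \emph{universally consistent} if, under every probability distribution on the Borel sets of $\Omega\times\{0,1\}$, its probability of error tends to the least error attainable by a measurable classifier.

\begin{definition}[\cite{nagata,preiss}]
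A set $A\subseteq\Omega$ has \emph{Nagata dimension at most $\delta$ in $\Omega$ on the scale $s>0$} if, from any finite family of closed balls with centres in $A$ and radii $<s$, one can select a subfamily that covers all the centres and covers no point of $\Omega$ more than $\delta+1$ times. We denote by $\D_\sigma(\Omega)$ the family of countable unions of sets of finite Nagata dimension in $\Omega$, each on its own scale. The space $\Omega$ is \emph{sigma-finite dimensional} if $\Omega\in\D_\sigma(\Omega)$.
\end{definition}

Every member of $\D_\sigma(\Omega)$ is sigma-finite dimensional as a space in its own right. In particular, the property is inherited by subspaces. We need only three facts from learning theory.

\begin{theorem}\label{th:known}
\begin{enumerate}
\item[(a)] \textup{(\cite{pestov})} The $k$-NN rule is universally consistent in a metric space $\Omega$ exactly when two conditions hold: it is universally consistent in all separable subspaces, and no real-valued measurable cardinal is less than or equal to the density of $\Omega$.
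\item[(b)] \textup{(\cite{CKP})} The rule is universally consistent in every separable sigma-finite dimensional space.
\item[(c)] \textup{(\cite{pestovIII})} A complete separable metric space in which the rule is universally consistent is sigma-finite dimensional.
\end{enumerate}
\end{theorem}

\subsection{Stars}

For $m\geq 2$, say that $x_1,\ldots,x_m$ form an \emph{$m$-star with centre} $c\in\Omega$ if
\[
d(x_i,x_j)>\max\{d(c,x_i),d(c,x_j)\}\qquad\text{whenever }i\neq j.
\]
Thus $c$ is the unique nearest neighbour of each $x_i$ in the configuration. The \emph{radius} of the star is $\max_i d(c,x_i)$. The points and the centre are necessarily all distinct. Since the inequalities are strict, they survive small perturbations of the points and of the centre.

For $m\in\N$, let $\D_m=\D_m(\Omega)$ consist of the sets that contain no $(m+1)$-star of radius $<1/m$. The centre is allowed to lie anywhere in $\Omega$. Parts (a) and (b) of the next lemma are standard, cf.\ \cite{CKP,pestovIII}.

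\begin{lemma}\label{l:stars}
\begin{enumerate}
\item[(a)] A set has finite Nagata dimension in $\Omega$ on some scale if and only if it belongs to some $\D_m$.
\item[(b)] Every member of $\D_\sigma(\Omega)$ is covered by an increasing sequence of closed sets $F_m\in\D_m$.
\item[(c)] Let $\theta$ be infinite and let $Y\subseteq\Omega$ have density at most $\theta$. There is $C\subseteq\Omega$ with $|C|\leq\theta$ such that, if the space $Y\cup C$ is sigma-finite dimensional, then $Y\in\D_\sigma(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a star, take the closed balls of radii $d(c,x_i)$ around the points $x_i$. They all contain $c$, and none contains the centre of another. So a set of dimension at most $\delta$ on the scale $s$ belongs to $\D_m$ for $m\geq\max\{\delta+1,1/s\}$.

Conversely, let $A\in\D_m$, and consider finitely many closed balls with centres in $A$ and radii $<1/m$. Go through them from the largest radius down, selecting a ball if its centre is not yet covered. The selected balls cover all the centres, and the distance between two selected centres exceeds both radii. A point common to $m+1$ selected balls would be the centre of a forbidden star.

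(b) We have $\D_m\subseteq\D_{m+1}$. Each $\D_m$ is closed under subsets and, by perturbation, under closures. If $A\in\D_m$ and $A'\in\D_l$, then $A\cup A'\in\D_{m+l}$. Now take closures of finite unions, repeating terms and inserting empty sets at the beginning as needed.

(c) Fix a base of $Y$ of size at most $\theta$. For every $m$ and every tuple $U_0,\ldots,U_m$ of basic sets, ask whether there is $c\in\Omega$ such that all choices of $x_i\in U_i$ give stars with centre $c$ and radius $<1/m$. If so, put one such $c$ in $C$. By perturbation, a subset of $Y$ that belongs to $\D_m(Y\cup C)$ belongs to $\D_m(\Omega)$.
\end{proof}

\subsection{Gluing}

Because scales may be arbitrarily small, $\D_\sigma(\Omega)$ is closed under many uncountable unions. We use a device from A.~H.~Stone's proof of paracompactness \cite{ahstone48}. Fix any well-ordering of $\Omega$, and let $p_n(x)$ be the first point of $B(x,1/n)$. Call
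\[
a_n(x)=(p_1(x),\ldots,p_n(x))
\]
the \emph{$n$-th address} of $x$. The balls $B(p_n(x),1/n)$ contain $x$, and eventually lie inside any given neighbourhood of $x$.

\begin{lemma}\label{l:gluing}
Suppose a set $A_t\in\D_\sigma(\Omega)$ is assigned to each finite non-empty sequence $t$ of points of $\Omega$. Then
\[
A=\{x\in\Omega\colon x\in A_{a_n(x)}\text{ for some }n\}
\]
belongs to $\D_\sigma(\Omega)$.
\end{lemma}

\begin{proof}
Cover each $A_t$ by an increasing sequence of sets $F_{t,m}\in\D_m$. Then $A$ is covered by the countably many sets
\[
X_{n,m}=\{x\colon x\in F_{a_n(x),m}\text{ and }d(x,p_i(x))<1/i-2/m\text{ for all }i\leq n\}.
\]
Let $x,y\in X_{n,m}$ and $d(x,y)<2/m$. For $i\leq n$ we have $p_i(x)\in B(y,1/i)$ and $p_i(y)\in B(x,1/i)$, whence $p_i(x)=p_i(y)$. Therefore a star of radius $<1/m$ contained in $X_{n,m}$ lies in a single $F_{t,m}$. This gives $X_{n,m}\in\D_m$.
\end{proof}

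\begin{corollary}\label{c:chain}
If $\Omega$ is the union of a continuous chain of closed sets $L_\alpha\in\D_\sigma(\Omega)$, then $\Omega$ is sigma-finite dimensional.
\end{corollary}

\begin{proof}
Let $\alpha(x)$ be the least index with $x\in L_{\alpha(x)}$. By continuity it is zero or a successor. Well-order $\Omega$ so that $\alpha(\cdot)$ is non-decreasing. Then $\alpha(p_n(x))\leq\alpha(x)$. Equality holds for large $n$, because the preceding term of the chain, if there is one, is closed and misses $x$. Apply Lemma \ref{l:gluing} with $A_{(t_1,\ldots,t_n)}=L_{\alpha(t_n)}$.
\end{proof}

\subsection{Complete spaces}

A subset of a complete metric space $M$ is \emph{Suslin} if it is the projection of a closed subset of $M\times\N^{\N}$. This includes all Borel sets. The next proof uses a kernel argument familiar from the separable setting \cite{solecki,pestovIII}, with Lemma \ref{l:gluing} in place of the Lindel\"of property.

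\begin{theorem}\label{th:complete}
Let $\Omega$ be a complete metric space or, more generally, a Suslin subset of one. If every separable subspace of $\Omega$ is sigma-finite dimensional, then so is $\Omega$.
\end{theorem}

\begin{proof}
Write $\Omega=\pi(C)$, where $C\subseteq\Omega\times\N^{\N}$ is complete in the maximum metric and $\pi$ is the projection. Call a subset of $C$ \emph{small} if its projection is in $\D_\sigma(\Omega)$. Let $O$ be the union of all small open subsets of $C$.

First we check that $O$ is small. For $t=(t_1,\ldots,t_n)$, consider the sets $C\cap(B(t_n,1/n)\times V)$, where $V$ runs through a countable base of $\N^{\N}$. Let $A_t$ be the union of the projections of those among them that are small. Every $x\in\pi(O)$ belongs to $A_{a_n(x)}$ for large $n$, so Lemma \ref{l:gluing} applies.

Suppose $\Omega$ is not sigma-finite dimensional. Then $K=C\setminus O$ is non-empty and closed. No non-empty relatively open subset of $K$ is small, since its union with $O$ would be a small open subset of $C$. Hence, for every $q\in K$ and $m\in\N$, there are $m+1$ points of $K\cap B(q,1/m)$ whose projections form a star of radius $<1/m$. Choose such points, and a centre, for each pair $(q,m)$. Let $Q\subseteq K$ be a non-empty countable set closed under these choices of points, and let $R\subseteq\Omega$ be the countable set of the corresponding centres.

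The space $Y=\pi(\overline Q)\cup R$ is separable. So it is an increasing union of relatively closed sets $F_m\in\D_m(Y)$. By the Baire theorem in $\overline Q$, there are $q\in Q$ and $m$ with $\pi(\overline Q\cap B(q,1/m))\subseteq F_m$. Then $F_m$ contains the star chosen for $(q,m)$, whose centre lies in $Y$. This is a contradiction.
\end{proof}

\begin{corollary}\label{c:criterion}
The $k$-NN rule is universally consistent in a complete metric space $\Omega$ if and only if $\Omega$ is sigma-finite dimensional and its density is below every real-valued measurable cardinal.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{th:known}(a),(b). If the rule is universally consistent, then (a) gives the bound on the density, and (a) and (c) show that the closure of every separable subspace is sigma-finite dimensional. Apply Theorem \ref{th:complete}.
\end{proof}

\section{Normed spaces and non-separability}

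\subsection{Stars in a normed space}

All vector spaces are real, and $\dim$ denotes the linear (Hamel) dimension.

\begin{lemma}\label{l:normed}
Let $E$ be a normed space.
\begin{enumerate}
\item[(a)] Every linear subspace of countable dimension belongs to $\D_\sigma(E)$.
\item[(b)] Every set $A\in\D_m(E)$ of diameter $<1/m$ is totally bounded, hence separable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a star whose points $x_i$ lie in a subspace of finite dimension $l$, with centre $c\in E$. Write $x_i=c+r_iu_i$, where $r_i>0$ and $\|u_i\|=1$. If $i\neq j$ and $r_i\leq r_j$, then
\[
r_j<\|x_i-x_j\|\leq r_i\|u_i-u_j\|+r_j-r_i,
\]
so $\|u_i-u_j\|>1$. The vectors $u_i$ lie in a space of dimension at most $l+1$. Comparing volumes, there are at most $3^{l+1}$ of them. Thus each finite-dimensional subspace is in some $\D_m(E)$.

(b) Otherwise $A$ has an infinite subset whose pairwise distances lie in $[\varepsilon,1/m)$ for some $\varepsilon>0$. Cover this interval by finitely many intervals of the form $[r,(1+1/m)r)$. By Ramsey's theorem, there are $x_0,\ldots,x_m\in A$ with all pairwise distances in one of them. Their barycentre $c$ satisfies
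\[
\|x_i-c\|\leq\frac1{m+1}\sum_{j\neq i}\|x_i-x_j\|<r<\frac1m .
\]
So they form a forbidden star.
\end{proof}

\subsection{The example}

Let $\lambda$ be a regular uncountable cardinal, and let $S^\lambda_\omega$ be the set of ordinals below $\lambda$ of cofinality $\omega$. Fix a stationary set $S\subseteq S^\lambda_\omega$. For each $\alpha\in S$, fix a sequence $g_\alpha$ of ordinals less than $\alpha$ whose supremum is $\alpha$. It need not be increasing.

Let $\Gamma$ be the set of finite sequences of ordinals below $\lambda$, and let $(e_s)_{s\in\Gamma}$ be the standard orthonormal basis of $\ell^2(\Gamma)$. Put
\[
v_\alpha=\sum_{n=1}^{\infty}2^{-n}e_{g_\alpha|n},\qquad
E_T=\lin\{v_\alpha\colon\alpha\in T\}\quad(T\subseteq S).
\]
No closure is taken. The sequences $g_\alpha$ are distinct, so any finitely many of them eventually have distinct initial segments. Hence, for a finite linear combination $w=\sum c_\alpha v_\alpha$,
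\begin{equation}\label{eq:support}
c_\alpha\neq0\quad\Longrightarrow\quad g_\alpha|n\in\supp w\ \text{ for all large }n.
\end{equation}
In particular, the vectors $v_\alpha$ are linearly independent.

Call $T\subseteq S$ \emph{free} if there are integers $n_\alpha$ such that the map $\alpha\mapsto g_\alpha|n_\alpha$ is countable-to-one on $T$. The integers may be increased at will, as a finite sequence has only finitely many initial segments. Countable sets are free, and so are subsets and countable unions of free sets.

\begin{lemma}\label{l:example}
\begin{enumerate}
\item[(a)] For infinite $\theta$, every subset of $E_S$ of density at most $\theta$ lies in some $E_T$ with $|T|\leq\theta$.
\item[(b)] The space $E_S$ is not sigma-finite dimensional.
\item[(c)] If $T$ is free, then $E_T\in\D_\sigma(E_S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y$ be the subset. The union of the supports of its elements is unchanged if $Y$ is replaced by a dense subset, so this union has size at most $\theta$. Let $J$ be the set of ordinals occurring in its members. If $v_\alpha$ occurs in a vector from $Y$, then $\alpha=\sup(J\cap\alpha)$ by (\ref{eq:support}). Since $|J|\leq\theta$, there are at most $\theta$ such ordinals $\alpha$.

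(b) Otherwise there are $m$ and a stationary $S'\subseteq S$ with $\{v_\alpha\colon\alpha\in S'\}\in\D_m(E_S)$. Choose $n$ with $2^{1-n}<1/m$. Applying Fodor's pressing down lemma $n$ times, we may assume that $g_\alpha|n$ is constant on $S'$. Then $\{v_\alpha\colon\alpha\in S'\}$ has diameter $<1/m$, so it is separable by Lemma \ref{l:normed}(b). By (a) and linear independence, $S'$ is countable, which is absurd.

(c) For $p\in E_S$, let $T(p)$ be the set of $\alpha\in T$ such that $g_\alpha|n_\alpha$ is an initial segment of some member of $\supp p$. This set is countable, so $E_{T(p)}\in\D_\sigma(E_S)$ by Lemma \ref{l:normed}(a).

Let $w\in E_T$. For each $v_\alpha$ occurring in $w$, use (\ref{eq:support}) to pick $n\geq n_\alpha$ with $g_\alpha|n\in\supp w$. These finitely many coordinates remain non-zero for all $p$ close to $w$, and for such $p$ we get $w\in E_{T(p)}$. Apply Lemma \ref{l:gluing} with $A_{(t_1,\ldots,t_n)}=E_{T(t_n)}$.
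\end{proof}

\begin{lemma}\label{l:free}
Let $C$ be a club (a closed unbounded set) in a limit ordinal $\gamma$, and let $T\subseteq(S\cap\gamma)\setminus C$. If $T\cap\beta$ is free for all $\beta<\gamma$, then $T$ is free.
\end{lemma}

\begin{proof}
Fix witnesses to the freeness of the sets $T\cap\beta$. For $\alpha\in T$, let $\beta(\alpha)$ be the least element of $C$ above $\alpha$, and take $n_\alpha$ from the witness for $T\cap\beta(\alpha)$. As $\alpha\notin C$, the set $C\cap\alpha$ is bounded in $\alpha$. Increase $n_\alpha$ until some term of $g_\alpha|n_\alpha$ exceeds all elements of $C\cap\alpha$. Now $\beta(\alpha)$ can be read off from $g_\alpha|n_\alpha$, as the least element of $C$ above all its terms. So the map $\alpha\mapsto g_\alpha|n_\alpha$ is countable-to-one on the whole of $T$.
\end{proof}

The set $S$ is \emph{non-reflecting} if $S\cap\gamma$ is non-stationary in $\gamma$ for every $\gamma<\lambda$ of uncountable cofinality.

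\begin{theorem}\label{th:example}
Suppose $S^\lambda_\omega$ has a non-reflecting stationary subset. Then there is an inner product space of linear dimension $\lambda$ which is not sigma-finite dimensional, although all its subspaces of density $<\lambda$ are.
\end{theorem}

\begin{proof}
Take $E_S$ for such a set $S$. By induction, $S\cap\gamma$ is free for every $\gamma<\lambda$: use countable unions at successors and at limits of cofinality $\omega$, and Lemma \ref{l:free} at the other limits. As $\lambda$ is regular, every subset of $S$ of size $<\lambda$ is free. The theorem now follows from Lemma \ref{l:example}.
\end{proof}

\begin{corollary}\label{c:zfc}
There is an inner product space $E$ of linear dimension $\aleph_1$ which is not sigma-finite dimensional, although all its separable subspaces are. The $k$-NN rule is universally consistent in $E$.
\end{corollary}

\begin{proof}
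For $\lambda=\aleph_1$, the condition of non-reflection is vacuous. By Ulam's theorem $\aleph_1$ is not real-valued measurable \cite[Chapter 10]{jech}, so consistency follows from Theorem \ref{th:known}(a),(b).
\end{proof}

\subsection{Subspaces of density $\aleph_1$}

We use the Fodor-type Reflection Principle in its formulation by chains of countable sets, cf.\ \cite[Section 2]{FJSSU}.

\begin{quote}
\textbf{FRP.} Let $\lambda\geq\aleph_2$ be regular, let $S\subseteq S^\lambda_\omega$ be stationary, and let a countable set $G(\alpha)\subseteq\alpha$ be given for each $\alpha\in S$. Then there is a continuous chain $(I_\xi)_{\xi<\omega_1}$ of countable subsets of $\lambda$, with strictly increasing suprema $\alpha_\xi=\sup I_\xi$, such that
\begin{equation}\label{eq:frp}
\alpha_\xi\in S\quad\text{and}\quad G(\alpha_\xi)\subseteq I_\xi
\end{equation}
for stationarily many $\xi<\omega_1$.
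\end{quote}

\begin{theorem}\label{th:frp}
FRP is equivalent to the following statement. If the separable linear subspaces of a normed space $E$ have countable linear dimension, and the subspaces of $E$ of density at most $\aleph_1$ are sigma-finite dimensional, then $E$ is sigma-finite dimensional.
\end{theorem}

\begin{proof}
\emph{Suppose FRP fails} for $\lambda$, $S$ and $G$. Enlarging the sets $G(\alpha)$ preserves the failure, so we may assume that $G(\alpha)$ is the range of a sequence $g_\alpha$ with supremum $\alpha$. By Lemma \ref{l:example}, the space $E_S$ refutes the statement provided that every $T\subseteq S$ of size at most $\aleph_1$ is free. We prove this by induction on the least $\gamma$ with $T\subseteq\gamma$. Countable unions take care of all cases except that of $\operatorname{cf}\gamma=\omega_1$.

In that case, build a continuous chain of countable sets $I_\xi\subseteq\gamma$, $\xi<\omega_1$, whose suprema $\alpha_\xi$ strictly increase to $\gamma$, and such that $G(\alpha_\xi)\subseteq I_{\xi+1}$ whenever $\alpha_\xi\in S$. There is a club $D\subseteq\omega_1$ on which (\ref{eq:frp}) fails. The set $C=\{\alpha_\xi\colon\xi\in D\}$ is a club in $\gamma$, and $T\setminus C$ is free by Lemma \ref{l:free}. For $\alpha=\alpha_\xi\in T\cap C$, choose $n_\alpha$ so that $g_\alpha|n_\alpha$ has a term outside $I_\xi$. Then $I_{\xi+1}$ is the first set of the chain containing all terms of $g_\alpha|n_\alpha$. So $\alpha\mapsto g_\alpha|n_\alpha$ is injective on $T\cap C$, and $T$ is free.

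\emph{Now assume FRP}, and let $E$ be a counterexample to the statement with the least possible $\lambda=\dim E$. Then $\lambda\geq\aleph_2$. Linear subspaces inherit the hypotheses, so those of dimension $<\lambda$ are sigma-finite dimensional. By Lemma \ref{l:stars}(c), they even belong to $\D_\sigma(E)$. We shall represent $E$ as the union of a continuous chain of closed linear subspaces of dimension $<\lambda$, contradicting Corollary \ref{c:chain}. Fix a Hamel basis $(b_\eta)_{\eta<\lambda}$ and put $L_\alpha=\lin\{b_\eta\colon\eta<\alpha\}$.

\smallskip
\emph{Case 1: $\lambda$ is regular.} Let $S$ be the set of $\alpha\in S^\lambda_\omega$ for which $L_\alpha$ is not closed. We claim that $S$ is non-stationary.

Suppose otherwise. For $\alpha\in S$, choose $x_\alpha\in\overline{L_\alpha}\setminus L_\alpha$ and a countable $G(\alpha)\subseteq\alpha$ such that $x_\alpha$ is in the closed span of $\{b_\eta\colon\eta\in G(\alpha)\}$. After intersecting $S$ with a club, we have $x_\alpha\in L_\beta$ for all $\alpha<\beta$ in $S$. The vectors $x_\alpha$ are then linearly independent.

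Take a chain $(I_\xi)$ given by FRP, and a stationary set $R\subseteq\omega_1$ of limit ordinals satisfying (\ref{eq:frp}). The set $\{x_{\alpha_\xi}\colon\xi\in R\}$ has size $\aleph_1<\lambda$, so it is in $\D_\sigma(E)$. Passing to a stationary subset of $R$, we may assume it is in some $\D_m(E)$. For $\xi\in R$, the continuity of the chain gives $\xi'<\xi$ and a rational linear combination $q_\xi$ of the vectors $b_\eta$, $\eta\in I_{\xi'}$, with $\|x_{\alpha_\xi}-q_\xi\|<1/(3m)$. By pressing down, $\xi'$ is constant on a stationary set, and so $q_\xi$ is constant on an uncountable set. By Lemma \ref{l:normed}(b), the corresponding vectors $x_{\alpha_\xi}$ form a separable set. Its span is separable and has uncountable dimension, contrary to the hypothesis. This proves the claim.

Let $C$ be a club in $\lambda$ disjoint from $S$, and let $\alpha<\lambda$ be a limit point of $C$. If $\operatorname{cf}\alpha=\omega$, then $L_\alpha$ is closed. If $\operatorname{cf}\alpha>\omega$, then every sequence in $L_\alpha$ lies in $L_\beta$ for some $\beta\in C\cap\alpha$ of cofinality $\omega$, so again $L_\alpha$ is closed. These subspaces form the required chain.

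\smallskip
\emph{Case 2: $\lambda$ is singular.} The argument here is in the spirit of Shelah's singular compactness theorem \cite{shelah}.

First, if $L$ is a linear subspace of infinite dimension $\theta<\lambda$, then $\dim\overline L=\theta$. Otherwise $\overline L$ contains a subspace $L'$ of dimension $\theta^+<\lambda$. This subspace is in $\D_\sigma(E)$ and has density at most $\theta$. By Lemma \ref{l:normed}(b) it is a union of $\theta$ separable sets, each of which spans a space of countable dimension. Thus $\dim L'\leq\theta$, a contradiction.

Let $\mu=\operatorname{cf}\lambda$. Choose a continuous increasing sequence of cardinals $(\lambda_i)_{i<\mu}$ cofinal in $\lambda$, with $\lambda_0\geq\max\{\mu,\aleph_1\}$. For $\nu\leq\omega_1$ we define continuous chains $(L^\nu_i)_{i<\mu}$ of linear subspaces with $\dim L^\nu_i=\lambda_i$. Start with $L^0_i=L_{\lambda_i}$, and take unions at limit $\nu$. Given the $\nu$-th chain, choose a Hamel basis $(c_{i,\eta})_{\eta<\lambda_i}$ of each $\overline{L^\nu_i}$, and set
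\[
L^{\nu+1}_j=\lin\{c_{i,\eta}\colon i<\mu,\ \eta<\min\{\lambda_i,\lambda_j\}\}.
\]
This chain is continuous in $j$ because $(\lambda_j)$ is. Its $j$-th term has dimension $\lambda_j$ and contains $\overline{L^\nu_j}$. Every sequence in $L^{\omega_1}_j$ lies in some $L^\nu_j$ with $\nu<\omega_1$, so $L^{\omega_1}_j$ is closed. The chain $(L^{\omega_1}_j)_{j<\mu}$ is the required one.
\end{proof}

The proof shows that the equivalence remains valid with inner product spaces in place of normed spaces.

\section{Metric dimension and large cardinals}

\subsection{The voting game}

All filters are proper. A filter is \emph{$\kappa$-complete} if it is closed under intersections of fewer than $\kappa$ sets.

\begin{definition}
Let $\F$ be a filter on a set $Z$. The \emph{voting game on} $\F$ is played in rounds $n=1,2,\ldots$. In round $n$, player I announces an \emph{election}, that is, a family $\rho_n=(\rho_n^z)_{z\in Z}$ of permutations of $\{1,\ldots,n\}$. We call $\rho^z_n(i)$ the \emph{place} given by voter $z$ to candidate $i$. Player II replies with a candidate $i_n\leq n$. Player I wins the play if the set of \emph{content} voters,
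\[
W=\{z\in Z\colon\sup_n\rho^z_n(i_n)<\infty\},
\]
belongs to $\F$. Otherwise player II wins.
\end{definition}

A winning strategy for II allows us to merge many partial decompositions of a space into one.

\begin{proposition}\label{p:strategy}
Suppose II has a winning strategy in the voting game on $\F$. Let $\Omega$ be a metric space, and let $Y_z\in\D_\sigma(\Omega)$, $z\in Z$, be such that $\{z\colon x\in Y_z\}\in\F$ for every $x\in\Omega$. Then $\Omega$ is sigma-finite dimensional.
\end{proposition}

\begin{proof}
Cover each $Y_z$ by an increasing sequence of sets $F^z_m\in\D_m$. For an open set $U$, put
\[
r_z(U)=\min\{m\colon U\cap F^z_m\neq\emptyset\},
\]
where $\min\emptyset=\infty$. Fix a winning strategy. Let $P$ be a position consisting of $n-1$ complete rounds played according to it. Say that $U$ is \emph{available at} $P$ if I has a move $\rho_n$ to which the strategy replies with a candidate $i_n$ satisfying
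\begin{equation}\label{eq:available}
\rho^z_n(i_n)\leq r_z(U)\qquad\text{for all }z\in Z.
\end{equation}
Open subsets of available sets are available. Let $N_P$ be the set of points having no open neighbourhood available at $P$.

We claim that $N_P\in\D_n$. If not, $N_P$ contains a star $x_0,\ldots,x_n$ of radius $<1/n$. Choose open sets $U_i\ni x_i$ such that any choice of one point from each gives a star of radius $<1/n$. Let each voter $z$ rank the candidates $i=1,\ldots,n$ in non-decreasing order of $r_z(U_i)$, breaking ties arbitrarily. In this election,
\[
\rho^z_n(i)\leq r_z(U_i)\qquad\text{for all $i$ and $z$}.
\]
Indeed, if $m=r_z(U_i)<\rho^z_n(i)$, then $F^z_m$ meets at least $m+1$ of the sets $U_j$. It then contains an $(m+1)$-star of radius $<1/n<1/m$, which is impossible. So, whichever candidate $i$ the strategy picks, $U_i$ is available at $P$. This contradicts $x_i\in N_P$ and proves the claim.

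Next, attach a position $P_t$ to every finite sequence $t$ of points of $\Omega$, beginning with the empty position for the empty sequence. Let $t=(t_1,\ldots,t_l)$, and let $P=P_{t|(l-1)}$. If $B(t_l,1/l)$ is available at $P$, obtain $P_t$ from $P$ by playing one round that witnesses this. Otherwise put $P_t=P$.

Fix $x\in\Omega$ and follow the positions $P_{a_l(x)}$, $l\in\N$. Suppose they grow without bound. They then form a play according to the strategy, and in each round (\ref{eq:available}) holds for some ball $U$ containing $x$. If $x\in F^z_m$, all the places $\rho^z_n(i_n)$ are therefore at most $m$. So every $z$ with $x\in Y_z$ is content, and I wins, which is impossible.

Hence the positions are eventually equal to some $P$. For all large $l$, the ball $B(p_l(x),1/l)$ is not available at $P$. These balls eventually lie inside any neighbourhood of $x$, so $x\in N_P$. Lemma \ref{l:gluing}, applied with $A_t=N_{P_t}$, finishes the proof.
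\end{proof}

For the converse we shall turn the game itself into a metric space. For distinct sequences $x,y$, finite or infinite, let $\Delta(x,y)$ be the length of their longest common initial segment, and put
\begin{equation}\label{eq:tree}
d(x,y)=\begin{cases}
4^{-\Delta(x,y)},&\text{if one of $x,y$ is an initial segment of the other},\\
2\cdot4^{-\Delta(x,y)},&\text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}\label{l:tree}
Formula (\ref{eq:tree}) defines a metric on any set of sequences. Points $x_1,\ldots,x_m$ form a star with centre $c$ if and only if $c$ is a finite sequence, say of length $l$, and the $x_i$ extend $c$ with pairwise distinct $(l+1)$-st terms. The radius of such a star is $4^{-l}$.
\end{lemma}

\begin{proof}
Let $x,y,c$ be distinct. If $\Delta(x,c)>\Delta(y,c)=l$, then $x$ and $c$ share their first $l+1$ terms, and so $d(x,y)=d(c,y)$. The case $\Delta(x,c)<\Delta(y,c)$ is symmetric. If $\Delta(x,c)=\Delta(y,c)=l$, then $d(x,y)\leq2\cdot4^{-l}$, while $d(x,c)$ and $d(y,c)$ belong to $\{4^{-l},2\cdot4^{-l}\}$. The triangle inequality holds in every case.

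The inequality $d(x,y)>\max\{d(x,c),d(y,c)\}$ can hold only in the last case. It holds precisely when $d(x,y)=2\cdot4^{-l}$ and $d(x,c)=d(y,c)=4^{-l}$. This says that $x$ and $y$ have distinct $(l+1)$-st terms, and that $c$ is their common initial segment of length $l$.
\end{proof}

\subsection{From cardinality to density}

A subspace of small density can have many points, so testing by density looks stronger than testing by cardinality. We remove the difference by spreading the points of a space over disjoint stationary sets, an idea used in topological dimension theory by E.~Pol and R.~Pol \cite{polpol}. The following lemma is a known partition property, of the kind studied in \cite{RS}. We include the short proof.

\begin{lemma}\label{l:cover}
Let $\lambda$ be a regular uncountable cardinal with the discrete topology. Suppose $\lambda^{\N}$ is covered by fewer than $\lambda$ closed sets. Then one of them, $C$, has the following property: for every stationary $S\subseteq S^\lambda_\omega$ there is $\eta\in C$ with $\sup_n\eta(n)\in S$.
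\end{lemma}

\begin{proof}
For each $C$ in the cover, consider an auxiliary game. In round $n$, the first player names $\beta_n<\lambda$, and the second replies with $\eta(n)$ such that $\beta_n<\eta(n)<\lambda$. The second player wins if $\eta\in C$. The game is closed, hence determined by the Gale--Stewart theorem.

Suppose the first player had a winning strategy for every $C$. By regularity, we could choose each $\eta(n)$ above all the ordinals these strategies name in response to $\eta|(n-1)$. The resulting $\eta$ would lie in no member of the cover. So the second player has a winning strategy for some $C$.

The ordinals $\delta$ such that this strategy answers moves below $\delta$ by moves below $\delta$ form a club in $\lambda$. Take such a $\delta\in S$, and let the first player name a sequence cofinal in $\delta$. The replies form a sequence in $C$ with supremum $\delta$.
\end{proof}

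\begin{proposition}\label{p:transfer}
Let $Y$ be a metric space that is not sigma-finite dimensional. There is a metric space $X$, also not sigma-finite dimensional, with the following property for every infinite $\theta$. If all subspaces of $Y$ of cardinality at most $\theta$ are sigma-finite dimensional, then so are all subspaces of $X$ of density at most $\theta$.
\end{proposition}

\begin{proof}
Take a regular $\lambda>|Y|+2^{\aleph_0}$ and pairwise disjoint stationary sets $S_y\subseteq S^\lambda_\omega$, $y\in Y$ \cite[Chapter 8]{jech}. Give $H=\lambda^{\N}$ the ultrametric $2^{-\Delta}$, and give $H\times Y$ the maximum metric. Let
\[
X=\{(\eta,y)\in H\times Y\colon\sup_n\eta(n)\in S_y\}.
\]
Each $S_y$ is unbounded in $\lambda$, so $X$ is dense in $H\times Y$.

Consider a star in $H\times Y$ with points $(\eta_i,y_i)$ at distances $r_i$ from the centre. By the ultrametric inequality, the distance between $\eta_i$ and $\eta_j$ is at most $\max\{r_i,r_j\}$. Hence $d(y_i,y_j)>\max\{r_i,r_j\}$ for $i\neq j$. Thus the star and its centre project to a star in $Y$ with the same number of points and no larger radius. It follows that $H\times Y'$ is sigma-finite dimensional whenever the subspace $Y'\subseteq Y$ is.

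Let $X'\subseteq X$ have density at most $\theta$. If $(\eta,y)\in X'$, then each initial segment of $\eta$ already occurs in a fixed dense subset of $X'$. So all terms of all these sequences lie in a set of at most $\theta$ ordinals, and their suprema take at most $\theta$ values. The supremum of $\eta$ determines $y$. Therefore $X'\subseteq H\times Y'$ with $|Y'|\leq\theta$, which proves the stated property.

Suppose, finally, that $X$ is the union of sets $X_m\in\D_m(X)$. Let $F_m$ be the closure of $X_m$ in $H\times Y$. As $X$ is dense, we can perturb the centre of a star as well as its points, so $F_m\in\D_m(H\times Y)$. For each $\eta\in H$, the sections $\{y\colon(\eta,y)\in F_m\}$ belong to $\D_m(Y)$, and hence do not cover $Y$. Consequently $H$ is covered by the closed sets
\[
C_{y,h}=\{\eta\colon\operatorname{dist}((\eta,y),F_m)\geq1/h(m)\text{ for all }m\},\qquad y\in Y,\ h\in\N^{\N},
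\]
where the distance to the empty set is infinite. There are fewer than $\lambda$ of them. By Lemma \ref{l:cover}, some $C_{y,h}$ contains a sequence $\eta$ whose supremum is in $S_y$. Then $(\eta,y)$ belongs to $X$ but to no $F_m$, a contradiction.
\end{proof}

\subsection{The main theorem and its consequences}

\begin{theorem}\label{th:central}
For a regular uncountable cardinal $\kappa$, the following are equivalent.
\begin{enumerate}
\item A metric space is sigma-finite dimensional whenever all its subspaces of density $<\kappa$ are.
\item A metric space is sigma-finite dimensional whenever all its subspaces of cardinality $<\kappa$ are.
\item Player II has a winning strategy in the voting game on every $\kappa$-complete filter.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (2)$\Rightarrow$(1) is immediate, and (1)$\Rightarrow$(2) follows from Proposition \ref{p:transfer}.

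(3)$\Rightarrow$(2): Let $Z$ be the family of subsets of $\Omega$ of size $<\kappa$, and suppose they are all sigma-finite dimensional. By Lemma \ref{l:stars}(c), they belong to $\D_\sigma(\Omega)$. Since $\kappa$ is regular, the sets $\{z\in Z\colon z\supseteq a\}$, $a\in Z$, generate a $\kappa$-complete filter. Apply Proposition \ref{p:strategy} with $Y_z=z$.

(2)$\Rightarrow$(3): Let $\F$ be a $\kappa$-complete filter on $Z$. Let $L$ be the set of all plays $(\rho_1,i_1,\rho_2,i_2,\ldots)$ of the voting game that are won by I. Let $\Omega$ consist of $L$ together with all the finite positions $(\rho_1,i_1,\ldots,\rho_n)$ at which II is to move. Equip $\Omega$ with the metric (\ref{eq:tree}). By Lemma \ref{l:tree}, the points of a star in $\Omega$ continue one and the same position by distinct choices of a candidate.

The positions of a given length form a uniformly discrete set, so $\Omega\setminus L\in\D_\sigma(\Omega)$. For $z\in Z$ and $m\in\N$, let $L_{z,m}$ be the set of plays in $L$ with $\rho^z_n(i_n)\leq m$ for all $n$. A voter cannot give the first $m$ places to $m+1$ distinct candidates, so $L_{z,m}\in\D_m$. By $\kappa$-completeness, any family of fewer than $\kappa$ plays from $L$ has a common content voter $z$, and thus lies in $\bigcup_mL_{z,m}$. We conclude that all subspaces of $\Omega$ of cardinality $<\kappa$ are sigma-finite dimensional.

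By (2), $\Omega$ is a union of sets $F_m\in\D_m$. Let $c$ be a position at which II is to move in round $n\geq2$. Its length is $2n-1$. If each of the $n$ possible replies could be continued to an element of $F_{n-1}$, these elements would form an $n$-star of radius $4^{1-2n}<1/(n-1)$, which is impossible. So II has a reply that cannot be continued to an element of $F_{n-1}$. Let II always choose such a reply. The resulting play lies in no $F_m$, hence not in $L$, and II wins.
\end{proof}

It remains to find filters on which II wins. A measure lets II pick a candidate who is unpopular on average.

\begin{lemma}\label{l:measure}
Suppose there is a countably additive probability measure on all subsets of $Z$ under which every member of $\F$ has measure one. Then II has a winning strategy in the voting game on $\F$.
\end{lemma}

\begin{proof}
In round $n$, each voter gives a place greater than $n/2$ to at least half of the candidates. Averaging, we find a candidate who receives such a place from a set $Z_n$ of voters of measure at least $1/2$. Player II picks this candidate. The voters belonging to infinitely many $Z_n$ form a set of measure at least $1/2$, and none of them is content.
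\end{proof}

Recall that a \emph{real-valued measurable} cardinal is an uncountable cardinal $\kappa$ carrying a probability measure that is defined on all subsets, vanishes on singletons, and is additive over families of fewer than $\kappa$ disjoint sets. Such a cardinal is regular, and its bounded subsets are null.

\begin{corollary}\label{c:rvm}
Suppose the density $\kappa$ of a metric space $\Omega$ is real-valued measurable. If all subspaces of smaller density are sigma-finite dimensional, then so is $\Omega$.
\end{corollary}

\begin{proof}
Enumerate a dense set in type $\kappa$, and let $Y_\alpha$ be the closure of its first $\alpha$ points. By Lemma \ref{l:stars}(c), $Y_\alpha\in\D_\sigma(\Omega)$ for $\alpha<\kappa$. Every point lies in $Y_\alpha$ for all sufficiently large $\alpha<\kappa$. Apply Lemma \ref{l:measure} and Proposition \ref{p:strategy} to the filter of subsets of $\kappa$ of measure one.
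\end{proof}

\begin{corollary}\label{c:strength}
\begin{enumerate}
\item[(a)] The conditions of Theorem \ref{th:central} fail for $\kappa=\aleph_1$.
\item[(b)] If condition (1) holds for some $\kappa$, even just for inner product spaces, then the Axiom of Determinacy holds in $L(\R)$.
\item[(c)] The conditions hold for every strongly compact $\kappa$.
\item[(d)] If ZFC is consistent with a supercompact cardinal, then it is consistent with the conditions holding for $\kappa=\aleph_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) This is Corollary \ref{c:zfc}.

(b) Jensen's principle $\square_\mu$ yields a non-reflecting stationary subset of $S^{\mu^+}_\omega$ \cite[Chapter 23]{jech}. By Theorem \ref{th:example}, it must fail for all $\mu\geq\kappa$. Steel \cite{steel} proved that the failure of $\square_\mu$ at a singular strong limit cardinal implies the Axiom of Determinacy in $L(\R)$.

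(c) For strongly compact $\kappa$, every $\kappa$-complete filter extends to a $\kappa$-complete ultrafilter. Apply Lemma \ref{l:measure} to the associated two-valued measure.

(d) Let $\kappa$ be supercompact, and work in the extension $V'$ by the L\'evy collapse $\operatorname{Col}(\omega_1,{<}\kappa)$, where $\kappa=\aleph_2$. We use a standard property of this model, obtained by lifting supercompactness embeddings (see \cite{cummings}). For every cardinal $\theta$ there is a countably closed forcing $\mathbb Q$ which adds an elementary embedding $j$ of $V'$ into a transitive class $M$, with critical point $\kappa$, such that $j(\kappa)>\theta$ and $j[\theta]\in M$.

Let $\F$ be an $\aleph_2$-complete filter on $Z$, and take $\theta=|\F|$. The family $\{j(A)\colon A\in\F\}$ belongs to $M$. There it is a subfamily of size $<j(\kappa)$ of the $j(\kappa)$-complete filter $j(\F)$. So its members have a common point $z^*$. Fix a $\mathbb Q$-name for such a point.

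In $V'$, player II builds a decreasing sequence of conditions on the side. In round $n$, she strengthens the current condition so that it decides which candidate $z^*$ puts in place $n$ in the election $j(\rho_n)$, and she picks this candidate. At the end of the play, her conditions have a lower bound. Since $j$ fixes $\omega$ and its elements, the image of the play is $(j(\rho_1),i_1,j(\rho_2),i_2,\ldots)$. So the lower bound forces $z^*\notin j(W)$, where $W$ is the set of content voters. Hence $W\notin\F$, and II wins.
\end{proof}

\section*{Addendum: Martin's Axiom}

Martin's Maximum implies both FRP \cite{FJSSU} and $\mathrm{MA}_{\aleph_1}$. The following observation shows that under this axiom, subspaces of density $\aleph_1$ suffice for the normed spaces of Theorem \ref{th:frp}, but not for all metric spaces.

\medskip\noindent
\textbf{Proposition.} \emph{Assume $\mathrm{MA}_\theta$ for an infinite cardinal $\theta$. Then there is a metric space which is not sigma-finite dimensional, although all its subspaces of density at most $\theta$ are.}

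\begin{proof}
Let $Y$ be the set of all finite and infinite sequences of natural numbers, with the metric (\ref{eq:tree}). Suppose $F_m\in\D_m(Y)$ for all $m$. By Lemma \ref{l:tree}, a sequence of length $m$ has at most $m$ one-term extensions that are initial segments of elements of $F_m$. Avoiding them at every step, we build an infinite sequence outside $\bigcup_mF_m$. So $Y$ is not sigma-finite dimensional.

There are only countably many finite sequences. By Proposition \ref{p:transfer}, it therefore suffices to split any set $A$ of at most $\theta$ infinite sequences into countably many sets containing no $3$-star. This amounts to a cover by binary trees, of the kind studied in \cite{NR}, and it is obtained by a routine application of Martin's Axiom.

Let $\mathbb P$ consist of the finite partial colourings $p$ of $A$ by natural numbers that have no monochromatic $3$-star, ordered by extension. To each $p$ assign a number $l$ such that the restrictions $x|l$, $x\in\operatorname{dom}p$, are distinct, together with the set $\{(x|l,p(x))\colon x\in\operatorname{dom}p\}$. These data take countably many values. Suppose $p$ and $q$ have the same data. Then $p\cup q$ is a function. A monochromatic $3$-star for $p\cup q$ with centre of length $<l$ would have a copy in $p$. One with centre of length $\geq l$ is impossible, since at most two points of the domain share their first $l$ terms. So $p\cup q\in\mathbb P$, and $\mathbb P$ has the countable chain condition.

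For each $x\in A$, the conditions defined at $x$ are dense, because a new colour can always be used. A filter meeting these dense sets gives the required colouring of $A$.
\end{proof}

\section*{Concluding questions and remarks}

\noindent
1. Does Theorem \ref{th:frp} remain true without the assumption that separable linear subspaces have countable dimension? The statement without it implies FRP, and it holds in the model of Corollary \ref{c:strength}(d).

\medskip\noindent
2. Corollary \ref{c:strength} places the consistency strength of the existence of a cardinal as in Theorem \ref{th:central} between the Axiom of Determinacy in $L(\R)$ and a strongly compact cardinal. We do not know the exact strength.

\medskip\noindent
3. Suppose II has a winning strategy in the voting game on the filter of co-bounded subsets of a regular uncountable cardinal. By Lemma \ref{l:measure}, this happens at every real-valued measurable cardinal. Must there be an inner model with a measurable cardinal?

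\end{document}
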